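# The Sample Complexity of Weight Decay in Low Tensor-Rank Adaptation of Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low tensor-rank adaptation (LoTRA) fine-tunes a Kolmogorov–Arnold network (KAN) through a Tucker factorization whose core size is chosen in advance. For matrix adapters, the choice of rank can be left to weight decay without changing the order of the sample size. We ask whether this holds for LoTRA, and show that it does not. Consider a layer of width $n$ with independent inputs and random readouts, and a well-conditioned update of Tucker rank $(r_1,r_2,r_3)$. Weight decay has a threshold at order $n\sqrt{r_1r_2r_3}$ samples, whenever this number lies between a rank-independent term and $n^2$. Above the threshold, the minimum-norm interpolant is exactly the true update. Below it, no choice of decay coefficients does much better than skipping fine-tuning. The two bounds match without logarithmic factors. For $r_1=r_2$, the threshold exceeds the parameter count by a factor as large as $\sqrt{r_3}$. We also give a clipped form of weight decay that learns from a sample of the order of the parameter count, without knowing the ranks.

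## I. Introduction

By the Kolmogorov–Arnold representation theorem, every continuous function on $[0,1]^n$ has the form
$$f(x)=\sum_{q=1}^{2n+1}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big)$$
with continuous univariate functions $\Phi_q$ and $\phi_{p,q}$. KANs [1] stack layers of this shape and expand each univariate function in a basis, so that a layer is stored as a third-order tensor. Gao, Ng and Tan [2] proposed LoTRA, which writes the update of this tensor as a small core multiplied by three factor matrices. They regard the small core as a regularizer, and in one of their experiments the validation error is U-shaped in the core size. The right size, however, is not known before training.

Matrix adapters [3] offer a way around this difficulty. Weight decay on two oversized factors is equivalent to a nuclear-norm penalty [4], a fact used for fine-tuning in [6]. That penalty recovers an $n\times n$ matrix of rank $r$ from $O(nr)$ Gaussian measurements, whatever its conditioning [5]. This suggests our question: *can weight decay choose the core of a LoTRA adapter, and how many samples does it need to do so?*

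Earlier recovery results concern other estimators. Mu et al. [7] showed that, with rank constraints, $O(nr+r^3)$ Gaussian measurements determine an $n\times n\times n$ tensor of Tucker rank $(r,r,r)$. They also showed that the sum of the nuclear norms of the unfoldings needs order $n^2r$. The algorithms of [8], [9] take the ranks as input. Penalties induced by weight decay have been studied for linear networks [10] and for the CP format [11]. For Tucker and related formats, there are results on loss landscapes [12], [14] and on the implicit bias of training [13]. We know of no earlier determination of the sample size needed by weight decay on a Tucker factorization.

This paper makes four contributions.

(i) We prove a cubic inequality for the penalty induced by weight decay. It takes the place of the duality between the nuclear and spectral norms.

(ii) We show that, beyond a rank-independent term, $O(n\sqrt V+V)$ samples suffice for exact recovery of a well-conditioned update, where $V=r_1r_2r_3$.

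(iii) We prove a matching lower bound for $V\le n^2$, valid for all decay coefficients. We also show that conditioning matters already at Tucker rank $(2,2,2)$.

(iv) We introduce clipped decay, whose relative error is at most a constant times the parameter count divided by the sample size.

## II. Background and Preliminaries

This section fixes the notation and recalls the two objects under study.

### A. Notation

Tensors are written in calligraphic letters. The Euclidean or Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. We write $\mathcal A_{(i)}$ for the mode-$i$ unfolding, $\times_i$ for the mode-$i$ product and $U^+$ for the pseudoinverse. Projections are orthogonal, and $P^\perp=I-P$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### B. Kolmogorov–Arnold Networks

A layer with $n\ge2$ inputs, $n$ outputs and basis functions $b_1,\dots,b_d$, where $d\le n$, is given by a tensor $\mathcal A\in\mathbb R^{n\times n\times d}$. Its output $\mathcal A(z)\in\mathbb R^n$ is
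$$\mathcal A(z)_q=\sum_{p,k}\mathcal A_{pqk}\,b_k(z_p).$$

### C. Tucker Decomposition

An *adapter* is a tuple $\theta=(\mathcal G,U_1,U_2,U_3)$. It represents the tensor
$$[\theta]=[\mathcal G;U_1,U_2,U_3]=\mathcal G\times_1U_1\times_2U_2\times_3U_3 .$$
The Tucker rank of $\mathcal A$ is the triple of ranks of its unfoldings, and $V(\mathcal A)$ is their product. The higher-order singular value decomposition (HOSVD) [15] represents $\mathcal A$ with orthonormal factors and a core of norm $\|\mathcal A\|$ whose size is the Tucker rank.

## III. Methods

We first describe the data and then the two regularizers to be compared.

### A. Motivation and Data Model

The PDE experiments in [2] adapt a hidden layer of a network with scalar output. Let $z$ be the input of that layer, and let $v$ be the gradient of the network output with respect to the layer output. To first order, an update $\mathcal A$ changes the network output by
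$$f_{\mathcal A}(z,v)=\langle v,\mathcal A(z)\rangle .$$
We study this linear model under the following assumption.

**Assumption 1.** The coordinates of $z$ are i.i.d. The functions $b_k$ are centered and orthonormal for their common law, with $\sum_kb_k^2\le D$ and $|b_1|\le2$. The readout $v$ is uniform on $\{-1,1\}^n$ and independent of $z$.

Taking expectations shows that $d\le D$. After normalization and removal of the constant function, the Chebyshev and Fourier bases qualify with $D=2d$, and the Legendre basis with $D=d^2+2d$. For a hidden layer, the independence is an idealization of the kind used in [16]. The model is exact for a single layer with such inputs whose output is observed through random signs.

The target update $\mathcal E\ne0$ has Tucker rank $(r_1,r_2,r_3)$. We observe $f_{\mathcal E}$ at $N$ independent samples $(z^j,v^j)$ and put
$$\|\mathcal A\|_N^2=\frac1N\sum_{j=1}^Nf_{\mathcal A}(z^j,v^j)^2 .$$
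A tensor $\mathcal A$ *interpolates* if $\|\mathcal A-\mathcal E\|_N=0$. Since $\mathbb Ef_{\mathcal A}^2=\|\mathcal A\|^2$, its relative test error is
$$\operatorname{rel}(\mathcal A)=\|\mathcal A-\mathcal E\|^2/\|\mathcal E\|^2 .$$
Skipping fine-tuning gives $\operatorname{rel}=1$. Throughout,
$$V=r_1r_2r_3,\qquad F=n(r_1+r_2+r_3)+V,\qquad N_0=nD^2\log(2n)+D^6 .$$
When $r_3\le r_1+r_2$, the number $F$ is within a factor of two of the parameter count of an adapter with the correct core size.

### B. Weight Decay and Clipped Decay

Both methods use an uncompressed core, of size $n\times n\times d$. Weight decay with coefficients $\lambda_0,\dots,\lambda_3>0$ minimizes
$$\|[\theta]-\mathcal E\|_N^2+\lambda_0\|\mathcal G\|^2+\sum_{i=1}^3\lambda_i\|U_i\|^2. \tag{1}$$
A *minimum-norm interpolant* is the tensor of an interpolating adapter with the smallest penalty. A *weight-decay solution* is either such a tensor or the tensor of a global minimizer of (1).

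*Clipped decay* with radius $\rho$ minimizes
$$\pi(\theta)=n(s_1+s_2+s_3)+s_1s_2s_3,\qquad s_i=\|U_i\|^2, \tag{2}$$
over interpolating adapters with $\|\mathcal G\|\le\rho$ and $\|U_i\|_{\rm op}\le1$. Combining a trace budget with a spectral cap is an idea from the spectral $k$-support norm for matrices [17].

## IV. Theoretical Analysis

We identify the induced penalty, bound its sample complexity from both sides, and then turn to clipped decay. All proofs are in the Appendix.

### A. The Penalty Induced by LoTRA

Define, with cores of any size allowed,
$$\Omega(\mathcal A)=\inf\big\{\|\mathcal G\|\,\|U_1\|\,\|U_2\|\,\|U_3\|:\ [\theta]=\mathcal A\big\}.$$

**Lemma 1.** (a) The least penalty in (1) among adapters of $\mathcal A$ is $4\bar\lambda\,\Omega(\mathcal A)^{1/2}$, where $\bar\lambda=(\lambda_0\lambda_1\lambda_2\lambda_3)^{1/4}$. It is attained with an uncompressed core.

(b) We have $\Omega(\mathcal A)\le\sqrt{V(\mathcal A)}\,\|\mathcal A\|$. Projecting along a mode does not increase $\Omega$, and $\Omega^{1/2}$ is subadditive.

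Separate learning rates are central to [2]. Separate decay coefficients, in contrast, act only through their product.

Call an adapter *balanced* if $U_i^\top U_i=\mathcal G_{(i)}\mathcal G_{(i)}^\top$ for all $i$.

**Theorem 1.** (a) For tensors $\mathcal Z$ and $\mathcal A$ of the same size,
$$|\langle\mathcal Z,\mathcal A\rangle|^3\le\|\mathcal A\|^2\,\Omega(\mathcal A)\prod_{i=1}^3\|\mathcal Z_{(i)}\|_{\rm op}. \tag{3}$$
(b) If $(\mathcal G,U_1,U_2,U_3)$ is balanced with injective factors, then every core $\mathcal G'$ of the same size satisfies
$$|\langle\mathcal G,\mathcal G'\rangle|^3\le\|\mathcal G'\|^2\,\Omega([\mathcal G';U_1,U_2,U_3]). \tag{4}$$
Every nonzero tensor has such an adapter, and the size of its core is the Tucker rank.

Taking $\mathcal G'=\mathcal G$ shows that such an adapter attains $\Omega$, in keeping with the Kempf–Ness principle [18]. We need the stronger form (4) because it also controls perturbations.

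Say that $\mathcal A$ has *flat spectra* if the nonzero singular values of each unfolding are equal. In that case (3) and Lemma 1 give $\Omega(\mathcal A)=\sqrt{V(\mathcal A)}\,\|\mathcal A\|$. Weight decay therefore charges for the volume of the core, although most of the parameters may lie in the factors.

**Definition 1.** A tensor is *$\kappa$-conditioned* if it has a balanced adapter with injective factors whose three condition numbers have product at most $\kappa$.

Rescaling the HOSVD shows that tensors with flat spectra are $1$-conditioned.

### B. Recovery by Weight Decay

**Theorem 2.** Under Assumption 1, let $N\ge CN_0$. With probability at least $1-e^{-n}$, the following hold simultaneously for all $\mathcal E$ and all $\mathcal A$ with $\Omega(\mathcal A)\le\Omega(\mathcal E)$.

(a) With no assumption on conditioning,
$$\|\mathcal A-\mathcal E\|\le\max\Big\{70\|\mathcal A-\mathcal E\|_N,\ C\Big(\frac{n\sqrt V}{N}+\sqrt{\frac VN}\Big)\|\mathcal E\|\Big\}.$$

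(b) If $\mathcal E$ is $\kappa$-conditioned and $N\ge C(\kappa n\sqrt V+\kappa^2V)$, then $\|\mathcal A-\mathcal E\|\le70\|\mathcal A-\mathcal E\|_N$. In particular, $\mathcal E$ is the unique minimum-norm interpolant.

The theorem covers any adapter of small enough norm, however it was found. A global minimizer of (1) qualifies, and its training loss is at most $4\bar\lambda\,\Omega(\mathcal E)^{1/2}$.

### C. Limits of Weight Decay

**Theorem 3.** Under Assumption 1, let $n\le N\le cn^2$.

(a) Fix a $\kappa$-conditioned $\mathcal E$. With probability at least $1-CD/N$, every weight-decay solution $\hat{\mathcal E}$, for every choice of coefficients, satisfies
$$\operatorname{rel}(\hat{\mathcal E})\ge1-C\kappa^2\Big(\frac{N}{n\sqrt V}\Big)^{1/2}.$$

(b) Let $d\ge2$ and $\kappa\ge1$. The tensor $\mathcal E=e_1^{\otimes3}+\kappa^{-4/3}e_2^{\otimes3}$ is $\kappa$-conditioned. If $N\le cn\kappa^{1/3}$, then with probability at least $1-CD/N$ it is not a minimum-norm interpolant.

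Both failures have the same cause. The data can be memorized using the single activation $b_1$ and a matrix adapter of rank $t\asymp N/n$. Its core has volume only $t^2$, so it is cheaper than the target until $t$ reaches order $\sqrt V$. Inequality (3) then shows that no equally cheap tensor is close to the target.

### D. Recovery by Clipped Decay

**Theorem 4.** Under Assumption 1, fix $\mathcal E$ and let $N\ge CN_0$. With probability at least $1-e^{-n}$, for every $\rho\ge\|\mathcal E\|$, every solution $\hat{\mathcal E}$ of clipped decay satisfies
$$\|\hat{\mathcal E}-\mathcal E\|^2\le C\rho^2F/N .$$
If $\rho$ is twice the root mean square of the labels, then $\operatorname{rel}(\hat{\mathcal E})\le CF/N$ with probability at least $1-e^{-n}-CD/N$.

This estimator does not use the ranks, and its guarantee does not depend on conditioning.

## V. Applications

We now specialize the results to fine-tuning, Slim KANs and tensor sensing.

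### A. Choosing the Core in Fine-Tuning

Theorems 2(b) and 3(a) together locate the threshold.

**Corollary 1.** Let $\mathcal E$ be $\kappa$-conditioned with $N_0\le n\sqrt V\le n^2$, and let $0<\varepsilon<1$. There are $c',C'>0$, depending only on $\kappa$ and $\varepsilon$, with the following properties.

- If $N\ge C'n\sqrt V$, the minimum-norm interpolant equals $\mathcal E$ with probability at least $1-e^{-n}$.
- If $n\le N\le c'n\sqrt V$, all weight-decay solutions have $\operatorname{rel}\ge1-\varepsilon$ with probability at least $1-CD/N$.

If $r_1=r_2=r\ge r_3$ and $rr_3\le n$, the threshold is of order $\sqrt{r_3}\,F$. The loss thus grows with the number of independent activation functions in the update.

For an example, take the Chebyshev basis with $d=\lfloor n^{1/5}\rfloor$, and let $r=\lfloor n^{1/2}\rfloor$. Put $\mathcal E_{pqk}=1$ if $p,q\le r$ and $q-p\equiv k\pmod r$, and $\mathcal E_{pqk}=0$ otherwise. This tensor has flat spectra and Tucker rank $(r,r,d)$, and
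$$N_0=O(n^{1.4}\log n),\qquad F\asymp n^{1.5},\qquad n\sqrt V\asymp n^{1.6}.$$
With $N\asymp n^{1.55}$, the relative error of optimally tuned weight decay tends to $1$ in probability, while that of clipped decay tends to $0$.

### B. Slim KANs and Tensor Sensing

Lemma 1 and Theorem 1 use neither linearization nor Assumption 1. In a Slim KAN [2] of any depth with uncompressed cores, weight decay is exactly the penalty $4\bar\lambda\sum_\ell\Omega(\mathcal A_\ell)^{1/2}$ on the layer tensors.

Theorems 2–4 also hold for standard Gaussian measurement tensors, with $N_0$ replaced by $n$ and $D$ by $1$. In that case Lemma 4 below follows from Gordon's escape theorem [23]. In Lemma 5, Bernstein's inequality replaces Hoeffding's, and the labels have Gaussian fourth moments. For well-conditioned $n\times n\times n$ tensors of Tucker rank $(r,r,r)$ with $r\le n^{2/3}$, the threshold of weight decay is therefore of order $nr^{3/2}$, compared with $n^2r$ for the sum of nuclear norms [7].

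## VI. Conclusion

Weight decay on a LoTRA adapter measures the volume of the core. It can replace the choice of core size, but it then needs order $n\sqrt{r_1r_2r_3}$ samples, and tuning its coefficients does not help. Clipped decay brings the requirement for small error down to the parameter count.

These results are statistical. Both objectives are nonconvex, and we do not show that gradient descent minimizes them. The term $N_0$ has not been optimized, and the exact dependence on $\kappa$ remains open. So does the case of readouts that depend on the input.

## Appendix: Technical Proofs

We repeatedly use *singular coordinates*. Suppose $\mathcal A=[\mathcal K;W_1,W_2,W_3]$. Choose orthonormal bases that diagonalize the three matrices $W_iW_i^\top$, with nonincreasing eigenvalues $\alpha_p$, $\beta_q$ and $\gamma_k$, and put $\omega_{pqk}=\alpha_p\beta_q\gamma_k$. The singular value decompositions of the $W_i$ show that, in these bases, $\mathcal A$ vanishes wherever $\omega$ does, and
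$$\sum_{\omega_{pqk}>0}\mathcal A_{pqk}^2/\omega_{pqk}\le\|\mathcal K\|^2. \tag{5}$$

The Gaussian width of a set $T$ of tensors is $w(T)=\mathbb E\sup_{\mathcal H\in T}\langle\Gamma,\mathcal H\rangle$, where $\Gamma$ is a standard Gaussian tensor. Standard tools of high-dimensional probability are used by name; see [19].

### A. Proof for Lemma 1

Absorbing the right singular vectors of each factor into the core increases no norm and leaves a core of size at most $n\times n\times d$. We may pad it with zeros and rescale the four components to equal norms. Compactness then shows that $\Omega$ is attained. Rescalings with product one preserve $[\theta]$, so the arithmetic–geometric mean inequality gives (a).

The HOSVD gives the first claim in (b). Projecting a factor gives the second. For the third, take adapters of two tensors, concatenate their factors and place their cores on a block diagonal. The tensors add, and so do the sums of squared norms. Now apply (a) with all $\lambda_i=1$. ∎

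### B. Proof for Theorem 1

Let $\mathcal A=[\mathcal K;W_1,W_2,W_3]$. In singular coordinates we have, entrywise on $\{\omega>0\}$,
$$|\mathcal Z\mathcal A|=(\mathcal Z^2\alpha)^{1/6}(\mathcal Z^2\beta)^{1/6}(\mathcal Z^2\gamma)^{1/6}(\mathcal A^2/\omega)^{1/6}(\mathcal A^2)^{1/3}.$$
The exponents sum to one. Also $\sum\mathcal Z_{pqk}^2\alpha_p=\|W_1^\top\mathcal Z_{(1)}\|^2$, and likewise in the other modes. Hölder's inequality and (5) give
$$|\langle\mathcal Z,\mathcal A\rangle|^3\le\|\mathcal A\|^2\,\|\mathcal K\|\prod_i\|W_i^\top\mathcal Z_{(i)}\|. \tag{6}$$
Since $\|W_i^\top\mathcal Z_{(i)}\|\le\|W_i\|\,\|\mathcal Z_{(i)}\|_{\rm op}$, this proves (3).

For (4), let $(\mathcal K,W_1,W_2,W_3)$ be any adapter of $[\mathcal G';U_1,U_2,U_3]$. Then $\mathcal G'=[\mathcal K;U_1^+W_1,U_2^+W_2,U_3^+W_3]$. Balance gives
$$\|(U_i^+W_i)^\top\mathcal G_{(i)}\|=\|U_iU_i^+W_i\|\le\|W_i\|.$$
Apply (6) to the pair $\mathcal G,\mathcal G'$ and take the infimum over adapters.

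For existence, take an adapter with the least sum of squared norms. For symmetric $S$, replacing $U_i$ by $U_ie^{tS}$ and $\mathcal G$ by $\mathcal G\times_ie^{-tS}$ preserves the tensor. The derivative of that sum at $t=0$ is $2\operatorname{tr}S(U_i^\top U_i-\mathcal G_{(i)}\mathcal G_{(i)}^\top)$. It must vanish, so the adapter is balanced.

Hence $\ker U_i=\ker\mathcal G_{(i)}^\top$. Deleting these directions makes the factors injective and preserves both the tensor and the balance. Each $\mathcal G_{(i)}$ then has full row rank, so the core size is the Tucker rank. ∎

### C. Proof for Theorem 2

The first lemma confines the error to a cone. The second bounds the width of the unit tensors in that cone, and the third shows that the samples detect all of them.

**Lemma 2.** If $\mathcal E$ is $\kappa$-conditioned and $\Omega(\mathcal E+\mathcal H)\le\Omega(\mathcal E)$, then $\Omega(\mathcal H)\le71\kappa\sqrt V\,\|\mathcal H\|$.

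*Proof.* Scale so that $\Omega(\mathcal E)=1$. Put $\mathcal A=\mathcal E+\mathcal H$ and $\delta=\kappa\sqrt V\|\mathcal H\|$. Let $(\mathcal G,U_1,U_2,U_3)$ be the adapter in Definition 1, with condition numbers $\kappa_i$. Its four norms are equal by balance, and they equal one by (4). Hence $\|U_i^+\|_{\rm op}\le\kappa_i\sqrt{r_i}$.

Let $P_i=U_iU_i^+$ and $\mathcal A_0=[\mathcal A;P_1,P_2,P_3]$. Then $\mathcal A_0=[\mathcal G+\mathcal G_1;U_1,U_2,U_3]$, where $\mathcal G_1=[\mathcal H;U_1^+,U_2^+,U_3^+]$ has norm at most $\delta$. For $\delta<1$, (4) gives
$$\Omega(\mathcal A_0)\ge(1-\delta)^3/(1+\delta)^2\ge(1-\delta)^5.$$
Consequently, for every $\delta\ge0$,
$$\Omega(\mathcal A_0)^{1/2}\ge1-5\delta/2. \tag{7}$$

Since $\Omega(\mathcal A)\le1$, we can write $\mathcal A=[\mathcal K;W_1,W_2,W_3]$ with all four norms at most one. Let $\Pi_i$ project onto the row space of $P_iW_i$, which has dimension at most $r_i$. For each $i$,
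$$\mathcal A_0=[\mathcal K\times_i\Pi_i;P_1W_1,P_2W_2,P_3W_3].$$
By Lemma 1(a) and (7), the squared norms of this adapter sum to at least $4-10\delta$. Therefore
$$\|\mathcal K\times_i\Pi_i^\perp\|^2+\|P_i^\perp W_i\|^2\le10\delta. \tag{8}$$

Let $Q_i$ project onto $\operatorname{range}P_i+\operatorname{range}W_i\Pi_i$. Then
$$\operatorname{rank}Q_i\le2r_i,\qquad \mathcal E\times_iQ_i^\perp=0,\qquad Q_i^\perp W_i=Q_i^\perp W_i\Pi_i^\perp.$$
So $\mathcal H\times_iQ_i^\perp$ has an adapter with core $\mathcal K\times_i\Pi_i^\perp$, with $i$-th factor $Q_i^\perp W_i$, and with the other two factors unchanged. As $\|Q_i^\perp W_i\|\le\|P_i^\perp W_i\|$, (8) yields $\Omega(\mathcal H\times_iQ_i^\perp)\le5\delta$.

Finally,
$$\mathcal H=[\mathcal H;Q_1,Q_2,Q_3]+[\mathcal H;Q_1^\perp,I,I]+[\mathcal H;Q_1,Q_2^\perp,I]+[\mathcal H;Q_1,Q_2,Q_3^\perp].$$
The first term has $\Omega\le\sqrt{8V}\|\mathcal H\|\le\sqrt8\,\delta$. Lemma 1(b) gives
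$$\Omega(\mathcal H)\le(8^{1/4}+3\sqrt5)^2\delta\le71\delta.\qquad∎$$

**Lemma 3.** For an integer $\nu\ge1$, the set $T_\nu=\{\mathcal H:\|\mathcal H\|=1,\ \Omega(\mathcal H)\le\nu\}$ satisfies $w(T_\nu)\le C(\sqrt{n\nu}+\nu)$.

*Proof.* **Step 1: cores with staircase support.** For an integer $t\ge1$, let $I_t$ be the box of index triples whose entries are all at most $t$. A down-set is a set closed under decreasing any index. Call $S\subseteq I_t$ *admissible* if it is a difference of two down-sets.

With $m=\min(t,n)$, a down-set of $I_t$ consists of at most $m$ layers, each determined by one of at most $4^m$ lattice paths. There are thus at most $16^{nt}$ admissible sets.

Let $T_{t,S}$ consist of the tensors $[\mathcal K;O_1,O_2,O_3]$, where $\mathcal K$ is indexed by $I_t$ and supported on $S$, $\|\mathcal K\|\le1$ and $\|O_i\|_{\rm op}\le1$. As in [8], take $\varepsilon/4$-nets of these four balls. For $\varepsilon\le1$ they give an $\varepsilon$-net of $T_{t,S}$ with at most $(12/\varepsilon)^{|S|+3nt}$ elements. Dudley's inequality yields $w(T_{t,S})\le C\sqrt{|S|+nt}$. Define
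$$\xi=\sup_{t\ge1}\ \sup_{S\text{ admissible}}\ \sup_{\mathcal H\in T_{t,S}}\frac{\langle\Gamma,\mathcal H\rangle}{\sqrt{|S|+nt}}. \tag{9}$$
For $u\ge4$, Gaussian concentration gives
$$\mathbb P(\xi>C+u)\le\sum_{t\ge1}16^{nt}e^{-u^2nt/2}\le e^{-u^2/4}.$$
Hence $\mathbb E\xi\le C$. Taking $t=1$ shows that $\langle\Gamma,\mathcal R\rangle\le\xi\sqrt{n+1}\,\|\mathcal R\|$ for every rank-one tensor $\mathcal R$.

**Step 2: level sets.** Let $\mathcal H\in T_\nu$. Use the singular coordinates of an optimal adapter whose factors have unit norm. Each of $\alpha,\beta,\gamma$ then sums to one, and $\sum\mathcal H^2/\omega\le\nu^2$.

For $j\ge0$ put $t_j=2^j\nu$ and $\Lambda_j=\{\omega\ge t_j^{-2}\}$, and let $\Lambda_{-1}=\emptyset$. These are down-sets. Let $\mathcal H_j$ be the restriction of $\mathcal H$ to $\Lambda_j\setminus\Lambda_{j-1}$, and put
$$h_j=\|\mathcal H_j\|,\qquad S_j=(\Lambda_j\setminus\Lambda_{j-1})\cap I_{t_j}.$$
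We have $h_0\le1$, and $\omega<4t_j^{-2}$ outside $\Lambda_{j-1}$ for $j\ge1$. Therefore
$$\sum_jt_j^2h_j^2\le5\nu^2,\qquad\sum_j|S_j|\,t_j^{-2}\le\sum\omega=1. \tag{10}$$

The set $S_j$ is admissible, so the part of $\mathcal H_j$ on it contributes at most $\xi h_j\sqrt{|S_j|+nt_j}$ to $\langle\Gamma,\mathcal H\rangle$.

Any other triple of $\Lambda_j$ has an index above $t_j$, say $p$. Then $\alpha_p<1/t_j$, so $\beta_q\gamma_k>1/t_j$. At most $t_j$ pairs $(q,k)$ have this property. Counting all three modes, the rest of $\mathcal H_j$ lies on at most $3t_j$ fibers. It is a sum of at most $3t_j$ rank-one tensors with disjoint supports, and it contributes at most $\xi h_j\sqrt{3(n+1)t_j}$.

By the Cauchy–Schwarz inequality and (10),
$$\langle\Gamma,\mathcal H\rangle\le C\xi\sum_jh_j\big(\sqrt{|S_j|}+\sqrt{nt_j}\big)\le C\xi\,\nu\big(1+\sqrt{2n/\nu}\big).$$
Take the supremum over $\mathcal H$ and then the expectation. ∎

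The next lemma follows Mendelson's small-ball method [20]. A direct application would lose a factor depending on $D$ in front of the width, because a combination of basis functions can be a narrow spike. We avoid this loss by reweighting the samples.

**Lemma 4.** Let $T$ be a fixed set of unit tensors. If $N\ge C(w(T)^2+N_0)$, then $\inf_{\mathcal H\in T}\|\mathcal H\|_N\ge1/70$ with probability at least $1-e^{-n}$.

*Proof.* For $J\subseteq\{1,\dots,n\}$, let $\mathcal H_J$ keep the slices of $\mathcal H$ whose first index lies in $J$, and write $\mathcal H_p=\mathcal H_{\{p\}}$. The vector $x_J=(b_k(z_p))_{p\in J,\,k\le d}$ has identity covariance and satisfies $\|x_J\|^2\le|J|D$.

The vectors $\mathcal H_p(z)$ are independent and centered, with $\|\mathcal H_p(z)\|^2\le D\|\mathcal H_p\|^2$. Expanding the fourth power gives, for $\|\mathcal H\|=1$,
$$\mathbb E\|\mathcal H_J(z)\|^4\le3+D\sum_{p\in J}\|\mathcal H_p\|^4\le4D. \tag{11}$$

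**Step 1: a finite family of weights.** Let $\mathsf W$ contain the constant $1$, associated with $J=\emptyset$, and all functions
$$\phi(z)=\min\{\|Mx_J\|,4\sqrt D\},\qquad1\le|J|\le D.$$
Here $M$ ranges over a $1/8$-net of the Frobenius unit ball of square matrices of order $|J|d$. Every weight satisfies $\mathbb E\phi^2\le1$ and $\phi^2\le16D$. Moreover,
$$\log|\mathsf W|\le C(D\log2n+D^4)\le CN_0/D^2 .$$

We claim that every unit tensor $\mathcal H$ has a weight with
$$\mathbb E[\phi(z)\|\mathcal H(z)\|]\ge1/8. \tag{12}$$
Let $J=\{p:\|\mathcal H_p\|^2>1/D\}$, so that $|J|\le D$.

If $\|\mathcal H_J\|^2\le1/2$, put $Y=\|\mathcal H_{J^c}(z)\|$. Then $\mathbb EY^2\ge1/2$, and (11) applied to $J^c$ gives $\mathbb EY^4\le4$. By the inequalities of Jensen and Hölder,
$$\mathbb E\|\mathcal H(z)\|\ge\mathbb EY\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge1/8.$$
So $\phi=1$ works.

Otherwise put $Y=\|\mathcal H_J(z)\|$. Taking the square root of a Gram matrix, we can write $Y=\|M_0x_J\|$ with $M_0$ square and $\|M_0\|\le1$. By (11),
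$$\mathbb E[\min\{Y,4\sqrt D\}\,Y]\ge\mathbb EY^2-\mathbb EY^4/(16D)\ge1/4 .$$
Replacing $M_0$ by the nearest net point changes the first factor by at most $1/8$ in $L^2$. The resulting weight has $\mathbb E[\phi Y]\ge1/8$. Jensen's inequality, conditional on $z_J$, gives (12).

Now put $g_{\phi,\mathcal H}=\min\{\phi|f_{\mathcal H}|,96D\}$. For the weight in (12), Khintchine's inequality with constant $1/\sqrt2$ gives $\mathbb E[\phi|f_{\mathcal H}|]\ge1/12$. Also $\mathbb E[\phi^2f_{\mathcal H}^2]\le16D$. Since $\min\{u,\tau\}\ge u-u^2/(4\tau)$, we obtain
$$\mathbb Eg_{\phi,\mathcal H}\ge1/24. \tag{13}$$

**Step 2: deviations for one weight.** Fix $\phi\in\mathsf W$ with its set $J$. Write $\mathbb E_N$ for the sample mean, and let $\Delta_\phi=\sup_{\mathcal H\in T}(\mathbb E-\mathbb E_N)g_{\phi,\mathcal H}$. Symmetrization, contraction and comparison of signs with Gaussians give
$$\mathbb E\Delta_\phi\le\frac CN\,\mathbb E\sup_{\mathcal H\in T}\sum_j\phi(z^j)\langle\chi^j,\mathcal H(z^j)\rangle,$$
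where the $\chi^j\in\mathbb R^n$ are independent standard Gaussian vectors.

Split $\mathcal H=\mathcal H_J+\mathcal H_{J^c}$. The expected supremum for the first part is at most
$$\mathbb E\Big\|\sum_j\phi(z^j)\,\chi^j(x_J^j)^\top\Big\|\le D\sqrt{nN}.$$
For the second part, condition on the inputs. The Sudakov–Fernique inequality bounds its expected supremum by $\|\Sigma\|_{\rm op}^{1/2}w(T)$, where
$$\Sigma=\sum_j\phi(z^j)^2\,x_{J^c}^j(x_{J^c}^j)^\top .$$
The weight is independent of $x_{J^c}$, so $\mathbb E\Sigma\preceq NI$. Each summand has norm at most $16nD^2$. The matrix Chernoff bound [21, Thm. 5.1.1] gives
$$\mathbb E\|\Sigma\|_{\rm op}\le(e-1)N+16nD^2\log(nd)\le3N.$$
Thus $\mathbb E\Delta_\phi\le C(w(T)+D\sqrt n)/\sqrt N\le1/96$.

**Step 3: a union bound.** By the inequalities of McDiarmid and Hoeffding, $\Delta_\phi\le1/48$ and $\mathbb E_N\phi^2\le2$ hold for all $\phi\in\mathsf W$, except with probability at most $2|\mathsf W|e^{-cN/D^2}\le e^{-n}$. On this event, (13) gives for each $\mathcal H\in T$ and its weight
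$$1/48\le\mathbb E_N[\phi|f_{\mathcal H}|]\le\sqrt2\,\|\mathcal H\|_N .\qquad∎$$

*Proof of Theorem 2.* Let $\nu=\lfloor c\min\{N/n,\sqrt N\}\rfloor$. For small $c$ and $N\ge CN_0$, we have $\nu\ge1$, and Lemma 3 allows us to apply Lemma 4 to $T_\nu$. On the resulting event, for all $\mathcal H$,
$$\Omega(\mathcal H)\le\nu\|\mathcal H\|\quad\Longrightarrow\quad\|\mathcal H\|\le70\|\mathcal H\|_N .$$
Take $\mathcal H=\mathcal A-\mathcal E$. Lemma 1 gives $\Omega(\mathcal H)\le4\Omega(\mathcal E)\le4\sqrt V\|\mathcal E\|$. If the premise fails, then $\|\mathcal H\|\le4\sqrt V\|\mathcal E\|/\nu$. This proves (a). Under the hypothesis of (b) we have $\nu\ge71\kappa\sqrt V$, so the premise holds by Lemma 2. ∎

### D. Proof for Theorem 3

We use the following case of a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [22, Thm. 3.3]. Let $\zeta^1,\dots,\zeta^N\in\mathbb R^m$, with $N\le m$, be independent and centered. Suppose that all their unit linear forms have $\psi_1$-norm at most $\psi$. Then their Gram matrix $B$ satisfies
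$$\|B/m-I\|_{\rm op}\le C(\psi+2)^2\sqrt{N/m}\,\log\big(e\sqrt{m/N}\big)+1/4, \tag{14}$$
except with probability at most
$$Ce^{-c\sqrt N}+2\,\mathbb P\big(\max_j\big|\|\zeta^j\|^2/m-1\big|\ge1/4\big).$$

**Lemma 5.** Let $n\le N\le cn^2$ and $\|\mathcal E\|=1$. With probability at least $1-CD/N$, there is an interpolant $M\otimes e_1$ with $\|M\|\le2$ and $\operatorname{rank}M\le t$, where $t\le CN/n$.

*Proof.* Let $t=\lceil C_1N/n\rceil$ for a large constant $C_1\ge2$. For small $c$ we have $t\le n$. Put $m=nt$ and $\zeta=(b_1(z_p)v_q)_{p\le n,\,q\le t}$.

Let $W\in\mathbb R^{n\times t}$ have unit norm, and let $v'$ consist of the first $t$ coordinates of $v$. Apply the subgaussian moment bound in $z$ and then the Khintchine–Kahane inequality in $v'$. For $s\ge1$ this gives
$$\|\langle W,\zeta\rangle\|_{L^s}\le C\sqrt s\,\big\|\,\|Wv'\|\,\big\|_{L^s}\le Cs.$$
Hence $\psi\le C$. Also $\|\zeta\|^2/m=n^{-1}\sum_pb_1(z_p)^2$. By Hoeffding's inequality, this differs from $1$ by at least $1/4$ with probability at most $2e^{-cn}$.

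For large $C_1$, (14) therefore gives $B\succeq(m/2)I$, except with probability at most $Ce^{-c\sqrt N}+4Ne^{-cn}\le C/N$. Let $y$ be the vector of labels. The least-norm solution of the equations $\langle M,\zeta^j\rangle=y_j$ has
$$\|M\|^2=y^\top B^{-1}y\le\|y\|^2/N=\|\mathcal E\|_N^2.$$
Pad $M$ with zero columns to size $n\times n$. Finally, (11) gives $\mathbb Ef_{\mathcal E}^4\le12D$, so Chebyshev's inequality yields
$$\mathbb P\big(1/2\le\|\mathcal E\|_N\le2\big)\ge1-CD/N. \tag{15}$$
This proves the lemma. ∎

*Proof of (a).* Rescaling $\mathcal E$ only rescales the coefficients in (1), so assume $\|\mathcal E\|=1$. For the adapter in Definition 1, balance gives
$$\|\mathcal E_{(i)}\|_{\rm op}\le\kappa\,\frac{\|\mathcal G_{(i)}\|_{\rm op}}{\|\mathcal G\|}=\kappa\,\frac{\|U_i\|_{\rm op}}{\|U_i\|}\le\frac{\kappa\kappa_i}{\sqrt{r_i}}.$$
Hence $\prod_i\|\mathcal E_{(i)}\|_{\rm op}\le\kappa^4/\sqrt V$.

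The interpolant of Lemma 5 has zero loss and Tucker rank at most $(t,t,1)$. By Lemma 1, every weight-decay solution therefore has $\Omega(\hat{\mathcal E})\le\Omega(M\otimes e_1)\le2t$. Put $\eta=2t\kappa^4/\sqrt V$. By (3) and the arithmetic–geometric mean inequality,
$$\langle\mathcal E,\hat{\mathcal E}\rangle\le\big(\eta\|\hat{\mathcal E}\|^2\big)^{1/3}\le\tfrac13\big(\|\hat{\mathcal E}\|^2+2\sqrt\eta\big).$$
It follows that $\operatorname{rel}(\hat{\mathcal E})=1+\|\hat{\mathcal E}\|^2-2\langle\mathcal E,\hat{\mathcal E}\rangle\ge1-2\sqrt\eta$. ∎

*Proof of (b).* Put $\varepsilon=\kappa^{-4/3}$. The adapter whose core and factors are all diagonal, with entries $1$ and $\varepsilon^{1/4}$, is balanced. So $\mathcal E$ is $\kappa$-conditioned, and (4) gives $\Omega(\mathcal E)=(1+\sqrt\varepsilon)^2$.

Apply Lemma 5 to $e_2^{\otimes3}$. Then $\mathcal A=(e_1e_1^\top+\varepsilon M)\otimes e_1$ interpolates the labels of $\mathcal E$. Write
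$$e_1e_1^\top+\varepsilon M=\sum_{l=0}^t\sigma_l\,u_l\tilde u_l^\top$$
with unit vectors, where $\sigma_0=1$ and $\sigma_1,\dots,\sigma_t$ are the singular values of $\varepsilon M$. Take the first two factors to have columns $\sigma_l^{1/3}u_l$ and $\sigma_l^{1/3}\tilde u_l$, the third factor to be $e_1$, and the core to be $\operatorname{diag}(\sigma_l^{1/3})$. Then
$$\Omega(\mathcal A)\le\Big(\sum_l\sigma_l^{2/3}\Big)^{3/2}\le\big(1+(2\varepsilon t)^{2/3}\big)^{3/2}.$$
If $N\le cn\kappa^{1/3}$, then $2t\le\varepsilon^{-1/4}$. Hence $\Omega(\mathcal A)\le(1+\sqrt\varepsilon)^{3/2}<\Omega(\mathcal E)$. ∎

### E. Proof for Theorem 4

Let $K$ be the set of tensors $[\theta]$ with $\|\mathcal G\|\le1$, $\|U_i\|_{\rm op}\le1$ and $\pi(\theta)\le F$. It is closed under multiplication by scalars in $[-1,1]$. The HOSVD of $\mathcal E$, padded with zeros, is feasible for clipped decay and has $\pi=F$. So both $\mathcal E/\rho$ and $\hat{\mathcal E}/\rho$ lie in $K$.

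For a nonzero $[\theta]\in K$, the Cauchy–Schwarz inequality gives
$$\langle\Gamma,[\theta]\rangle^2\le\big\langle\Gamma,[\Gamma;U_1U_1^\top,U_2U_2^\top,U_3U_3^\top]\big\rangle .$$
With the other two factors fixed, the right side equals $\operatorname{tr}(X_iU_iU_i^\top)$ for some $X_i\succeq0$. Also $0\preceq U_iU_i^\top\preceq I$, and its trace is at most $m_i=\lceil s_i\rceil$. By Ky Fan's principle, we can replace the three matrices in turn by projections of ranks $m_i$ without decreasing the right side.

Boxes are admissible sets in (9), so
$$\langle\Gamma,[\theta]\rangle\le\xi\sqrt{m_1m_2m_3+n\max_im_i}\le\xi\sqrt{5F}.$$
The last step uses $m_i\le1+s_i$, $s_i\le n$ and $\pi(\theta)\le F$. Hence $w(K)\le C\sqrt F$.

Let $\delta=C_2\sqrt{F/N}$, and let $T$ be the set of unit tensors in $(K-K)/\delta$. If $T$ is nonempty, then $w(T)\le C\sqrt N/C_2$, so Lemma 4 applies for large $C_2$. If $\|\hat{\mathcal E}-\mathcal E\|\ge\rho\delta$, the normalized difference lies in $T$ and vanishes on all samples. This is impossible on the event of Lemma 4, which does not depend on $\rho$. The first claim follows.

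For the second claim, $\rho=2\|\mathcal E\|_N$. The bound (15) holds for every $N$, and it places $\rho$ between $\|\mathcal E\|$ and $4\|\mathcal E\|$ with probability at least $1-CD/N$. ∎
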